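\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\isa}{\sqsubseteq}
\newcommand{\elm}{OWL~EL$^-$}
\newcommand{\nm}[1]{\mathit{#1}}
\spnewtheorem*{prooftheorem}{Proof of Theorem 1}{\itshape}{\rmfamily}

\title{One Name at a Time: A Short Proof that Acyclic OWL~EL$^-$
Compiles into SHACL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One Name at a Time}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
SHACL shapes check the facts that an RDF graph states, while an OWL ontology
implies further facts. A theorem of Oudshoorn, Gorczyca and Arndt says that an
acyclic ontology in the fragment \elm{} can be compiled into non-recursive
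shapes, so that validating any data graph against the new shapes gives the same
verdict as reasoning first and validating afterwards. We give a short,
self-contained proof, under the same assumptions and for the same logical
formalisation of SHACL. Reasoning with such an ontology amounts to redefining
each concept or role name once, and each redefinition is absorbed into the shapes
by one substitution. A single lemma covers concepts and roles together. The
argument also repairs the original construction, which can give a wrong verdict
when role chains are nested.
\end{abstract}

\section{Introduction}

SHACL~\cite{shacl} is the W3C language for placing constraints on RDF graphs. When
a graph comes with an OWL ontology, the constraints should also see the facts that
the ontology implies. One can compute these facts before every validation, or one
can rewrite the constraints once so that they take the ontology into account.

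As an example, let a shape $s$ ask for a serial number, and let it target the
class $\nm{EnginePart}$. Suppose the ontology says that $\nm{partOf}$ is
transitive and that $\exists\nm{partOf}.\nm{Engine}\isa\nm{EnginePart}$. Every
node must satisfy $\neg\nm{EnginePart}\sqcup s$ after reasoning. A reasoner can
first close $\nm{partOf}$ and then extend $\nm{EnginePart}$. Going through these
steps backwards, we replace $\nm{EnginePart}$ by
$\nm{EnginePart}\sqcup\exists\nm{partOf}.\nm{Engine}$, and then $\nm{partOf}$ by
$\nm{partOf}^*\cdot\nm{partOf}$. The result can be checked on the raw data.

Rewritings of SHACL were given for OWL~2~QL by Savkovi\'c et al.~\cite{savkovic}
and Ahmetaj et al.~\cite{ecai}, and for richer Horn description logics by
Oudshoorn et al.~\cite{horn}. These logics have existential restrictions on the
right of axioms. Oudshoorn, Gorczyca and Arndt~\cite{source} consider \elm{}, which
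has none, but which allows nominals and role chains. Their main theorem states that
non-recursive shapes can be rewritten with respect to any acyclic \elm{} TBox. Their
proof, the only one we know, introduces a shape for every subconcept and computes
three dependency sets for every role, from which two path expressions are
assembled. It then combines a lemma on concepts with a lemma on roles. These steps
are only sketched, and the lemma on roles fails for nested chains
(Example~\ref{ex:chains}).

In this paper we prove the theorem by the method of the example above. Each name
receives one expression, read off from the axioms that have this name on the right.
One lemma shows that reasoning consists of evaluating these expressions in turn,
and the theorem follows by substituting them in the opposite order. We need no
dependency sets, no shapes for subconcepts, and no analysis of derivations or of
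the words that imply a role. Like the original theorem, ours asserts existence;
the rewriting can be exponentially large.

The ingredients are known. From~\cite{source} we take the disjunction that
describes a concept name and the encoding of targets as implications checked at all
nodes; a single shape collecting all targets appears in Bogaerts et
al.~\cite{bogaerts}. The replacements of $p$ by $p\cup q$ and by $q^*\cdot p$ are
mentioned in~\cite{source} as intuition, but are there merged into one simultaneous
step. Nested regular expressions for acyclic role axioms are due to Horrocks and
Sattler~\cite{riq}, and evaluating predicates in dependency order is standard for
Datalog. Absorbing updates by backward substitution is Hoare's assignment
rule~\cite{hoare}, which has been applied, under the name regression, to description
logics~\cite{change} and to SHACL~\cite{updates}. Our contribution is the proof
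obtained by treating the whole TBox as a sequence of such updates.

\section{Preliminaries}

We use the formalisation of~\cite{source}.

\paragraph{Data Graphs.}
There are disjoint infinite sets of concept names $A,B$, role names $p,q$,
individuals $a,b,c$, and shape names $s,t$. The symbol $\top$ may be used wherever a
concept name may. By a \emph{name} we mean a role name or a concept name other than
$\top$. A \emph{data graph} $\A$ is a finite set of atoms $A(c)$ and $p(c,c')$.

When considering a data graph, we fix as domain any non-empty set $\Delta$ of
individuals that includes those mentioned in the data, the axioms and the shapes
graph. The rewriting will not depend on $\Delta$. (Section~\ref{sec:discussion}
covers the convention in which the domain holds only the individuals of the data.)
An \emph{interpretation} $\I$ assigns a set $A^\I\subseteq\Delta$ to each concept
name, with $\top^\I=\Delta$, and a relation $p^\I\subseteq\Delta^2$ to each role
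name. We write $\I\subseteq\J$ if $x^\I\subseteq x^\J$ for all names $x$. A set of
atoms $\A$ determines the interpretation $\I_\A$ in which each name holds exactly
where $\A$ says it does.

\paragraph{(Non-recursive) SHACL.}
Path expressions and shape expressions are given by
\begin{align*}
 E &::= p \mid p^- \mid E\cup E \mid E\cdot E \mid E^*,\\
 \varphi &::= c \mid s \mid A \mid \neg\varphi \mid \varphi\sqcap\varphi \mid
 {\geq_n}E.\varphi \mid E=E' \mid E\neq E' \qquad (n\geq 1).
\end{align*}
We define $\sqcup$ by De Morgan's law and write $\exists E.\varphi$ for
${\geq_1}E.\varphi$. A \emph{constraint set} $\C$ is a finite set of constraints
$s\gets\varphi$, at most one for each $s$, in which no shape name depends on itself,
directly or indirectly.

The relation $E^\I$ is computed using converse, union, composition and
reflexive-transitive closure. The extension $\varphi^\I\subseteq\Delta$ under $\C$
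is defined as follows. An individual $c$ denotes $\{c\}$. A shape name denotes the
extension of its defining expression, or $\emptyset$ if it has none. The connectives
$\neg$ and $\sqcap$ are complement and intersection. A node satisfies
${\geq_n}E.\varphi$ if at least $n$ of its $E$-successors satisfy $\varphi$. It
satisfies $E=E'$ if its sets of $E$-successors and $E'$-successors are equal, and
$E\neq E'$ if they are disjoint.

A \emph{target} has the form $s(X)$, where $X$ is $c$, $A$, $\exists p.\top$ or
$\exists p^-.\top$. In particular $s(\top)$ is a target, as in the rewriting
of~\cite{source}. A \emph{shapes graph} $(\C,\G)$ consists of a constraint set and a
finite set of targets. A set of atoms $\A$ \emph{validates} it if
$X^{\I_\A}\subseteq s^{\I_\A}$ for every $s(X)\in\G$.

\section{The Ontology Language \elm}

An \elm{} \emph{TBox} $\T$ is a finite set of concept inclusions $C\isa B$, role
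inclusions $q\isa p$, and \emph{chains} $q\circ p\isa p$, where
\[
 C ::= \top \mid A \mid c \mid \exists p^-.\top \mid C\sqcap C \mid \exists p.C .
\]
Here $\exists p^-.\top$ is the concept written $\nm{ran}(p)$ in~\cite{source}, so
every concept is a shape expression without shape names. A chain with $q=p$ makes
$p$ transitive. An interpretation satisfies an axiom if the extension of the left
side is contained in that of the right side, with $\circ$ read as composition.
Axioms $C\isa\top$ always hold and are discarded.

\paragraph{Syntactic Restrictions.}
We call $\T$ \emph{acyclic} if the names can be linearly ordered so that, in each
axiom, every name on the left is smaller than the name on the right, apart from the
occurrences of $p$ in a chain $q\circ p\isa p$.

This is the standing assumption of~\cite[Section~3]{source}, where it is phrased as
the absence of cyclic dependencies between axioms; a topological sort yields the
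order. Read literally, that phrasing would exclude every chain, although the
examples and benchmarks of~\cite{source} use chains. Our definition covers both
readings. A further restriction in~\cite{source}, on the roles that may be counted,
is not needed here.

\section{Combining Shapes and Axioms}

A \emph{model} of $(\T,\A)$ is an interpretation that contains $\I_\A$ and satisfies
every axiom of $\T$. The left sides of axioms are monotone with respect to
$\subseteq$, so the intersection of all models is again a model. Validation in the
presence of $\T$ refers to this least model.

\begin{definition}
The \emph{materialisation} $\A_\T$ is the set of atoms that hold in the least model
of $(\T,\A)$.
\end{definition}

Equivalently, $\A_\T$ is the closure of $\A$ under the axioms, which is how it is
defined in~\cite{source}. We can now state Theorem~1 of that paper, with its
standing assumptions made explicit.

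\begin{theorem}\label{thm:main}
For every acyclic \elm{} TBox $\T$ and every non-recursive shapes graph $(\C,\G)$
there is a non-recursive shapes graph $(\C_\T,\G_\T)$ such that, for all data
graphs $\A$,
\[
 \A_\T \text{ validates } (\C,\G)
 \quad\Longleftrightarrow\quad
 \A \text{ validates } (\C_\T,\G_\T).
\]
\end{theorem}

\section{Rewriting by Substitution}

Let $x_1<\dots<x_m$ be the names that occur on the right of an axiom of $\T$. We give
each of them an expression. For a concept name $B$ and a role name $p$, put
\[
 e_B := B\sqcup\bigsqcup_{C\isa B\,\in\,\T} C,
 \qquad\qquad
 e_p := Q^*\cdot P .
\]
Here $P$ is the union of $p$ and all $q$ with $q\isa p\in\T$. The expression $Q$ is
the union of all $q\neq p$ with $q\circ p\isa p\in\T$, together with $P$ if
$p\circ p\isa p\in\T$. If there is no chain for $p$, then $e_p$ is just $P$.

Let $\T_i$ consist of the axioms whose right side is among $x_1,\dots,x_i$. Given a
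data graph $\A$, let $\I_i$ be the least model of $(\T_i,\A)$. Thus $\I_0=\I_\A$ and
$\I_m=\I_{\A_\T}$.

\begin{lemma}\label{lem:step}
For $1\leq i\leq m$, the interpretation $\I_i$ arises from $\I_{i-1}$ by giving
$x_i$ the value of $e_{x_i}$ in $\I_{i-1}$ and leaving all other names unchanged.
\end{lemma}

\begin{proof}
Write $x=x_i$, $e=e_x$ and $\I=\I_{i-1}$. Let $\J$ agree with $\I$ except that
$x^\J=e^\I$. We check that $\J$ is the least model of $(\T_i,\A)$.

\emph{It is a model.} Since $x^\I\subseteq e^\I$, we have
$\I_\A\subseteq\I\subseteq\J$. By acyclicity, $x$ does not occur in $\T_{i-1}$, so
$\J$ still satisfies $\T_{i-1}$. If an axiom $L\isa x$ is not a chain, then $x$ does
not occur in $L$, and so $L^\J=L^\I\subseteq e^\I=x^\J$. For a chain
$q\circ p\isa p$ with $p=x$, we have $q^\J\subseteq(Q^*)^\I$. Indeed, if $q\neq p$
then $q^\J=q^\I\subseteq Q^\I$, and if $q=p$ then $q^\J=(Q^*\cdot P)^\I$ and
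$P^\I\subseteq Q^\I$. Hence
\[
 (q\circ p)^\J\subseteq(Q^*\cdot Q^*\cdot P)^\I=(Q^*\cdot P)^\I=p^\J .
\]

\emph{It is least.} Let $\M$ be a model of $(\T_i,\A)$. It is also a model of
$(\T_{i-1},\A)$, so $\I\subseteq\M$. As $e$ is monotone, $x^\J=e^\I\subseteq e^\M$.
Moreover $e^\M\subseteq x^\M$. For a concept name this holds disjunct by disjunct.
For a role name $p$ it holds because the axioms give $P^\M\subseteq p^\M$ and
$(Q\cdot p)^\M\subseteq p^\M$. Thus $\J\subseteq\M$. \qed
\end{proof}

For a constraint set $\mathcal D$, let $\mathcal D[x\mapsto e]$ be the result of
replacing each occurrence of $x$ by $e$, once. If $x$ is a role name, each $x^-$ is
replaced by the converse of $e$, which is obtained by reversing all concatenations
and inverting all roles. Take a fresh shape name $t$ and define
\begin{align*}
 \C_m &:= \C\cup\Bigl\{\,t\gets
   \mathop{\mbox{\Large$\sqcap$}}\limits_{s(X)\in\G}(\neg X\sqcup s)\Bigr\},\\
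 \C_{i-1} &:= \C_i[x_i\mapsto e_{x_i}] \qquad (i=m,\dots,1),
\end{align*}
where an empty conjunction is $\top$. The rewriting is $\C_\T:=\C_0$ and
$\G_\T:=\{t(\top)\}$. It does not depend on the data. It is non-recursive, because
$t$ is fresh and the expressions $e_x$ contain no shape names.

\begin{example}\label{ex:chains}
Let $\T=\{p_1\circ p_2\isa p_2,\ p_2\circ p_3\isa p_3\}$, $\C=\{s\gets A\}$ and
$\G=\{s(\exists p_3.\top)\}$. We replace $p_3$ by $p_2^*\cdot p_3$ and then $p_2$ by
$p_1^*\cdot p_2$, which gives
\[
 t\gets\neg\exists\bigl((p_1^*\cdot p_2)^*\cdot p_3\bigr).\top\sqcup s .
\]
The construction printed in~\cite[Section~5]{source} replaces $p_3$ by
$(p_1\cup p_2)^*\cdot p_3$ instead. The two differ on
$\A=\{p_1(a,b),\,p_3(b,c),\,A(b)\}$. There is no $p_2$-edge, so $\A_\T=\A$, and this
graph validates $(\C,\G)$. Yet $a$ has a $(p_1\cup p_2)^*\cdot p_3$-successor and is
not in $A$, so that construction reports a violation. Lemma~2 of~\cite{source}
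therefore fails for this TBox.
\end{example}

\begin{prooftheorem}
By the definition of $t$, the materialisation $\A_\T$ validates $(\C,\G)$ iff $t$ has
extension $\Delta$ in $\I_m$ under $\C_m$. Likewise, $\A$ validates $(\C_\T,\G_\T)$
iff $t$ has extension $\Delta$ in $\I_0$ under $\C_0$. So it suffices to see that the
extension of $t$ in $\I_i$ under $\C_i$ equals its extension in $\I_{i-1}$ under
$\C_{i-1}$, for $1\leq i\leq m$.

By Lemma~\ref{lem:step}, the value of $x_i$ in $\I_i$ is the value of its replacement
in $\I_{i-1}$, and the same holds for $x_i^-$ if $x_i$ is a role name. All other
names have the same value in both interpretations. The value of a compound path or
shape expression depends only on $\Delta$ and the values of its immediate parts, and
that of a shape name only on its definition. The claim follows by induction on
expressions, which is well founded since $\C_i$ is non-recursive. \qed
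\end{prooftheorem}

The rewriting has only one constraint more than $\C$, but repeated substitution can
make its expressions exponentially long. For concept names the copying can be
avoided, as in~\cite{source}, by substituting a fresh shape name $s_B$ and adding
$s_B\gets e_B$. For paths we claim no polynomial bound. The only quantifier that the
rewriting introduces is ${\geq_1}$, and a role that is not on the right of any axiom
is never replaced. Thus counting over such roles, as permitted in~\cite{source},
remains counting over single roles.

\section{Discussion: the Assumptions}\label{sec:discussion}

Nothing in this section is used in the proof above.

\paragraph{The domain.}
One may also read~\cite{source} as letting the domain be exactly the individuals that
occur in the set of atoms being validated, so that a nominal or a node target can lie
outside it. Theorem~\ref{thm:main} holds under this reading too. No edge of $\A_\T$
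touches an individual absent from $\A$, and concepts and shapes are evaluated by
following edges. At the individuals of $\A$ the two readings therefore agree, and
$t(\top)$ detects exactly the violations there. Any other violation is at an isolated
individual $c$ mentioned in $\T$ or $\G$. Provided that $c$ is absent from $\A$,
whether there is a violation at $c$ does not depend on $\A$. For each of the finitely
many $c$ where there is one, add the target $u(c)$, with $u$ fresh and $u\gets\top$.
This target fails exactly when $c$ is absent from $\A$.

\paragraph{Acyclicity.}
This assumption cannot be dropped from Theorem~\ref{thm:main} unless
$\mathrm{NL}=\mathrm{P}$. The single axiom $\exists p.A\sqcap\exists q.A\isa A$
evaluates monotone circuits, a P-complete problem~\cite{goldschlager}. To see this,
label the true inputs with $A$, give each AND gate a $p$-edge to one argument and a
$q$-edge to the other, and give each OR gate both edges to both arguments. A shape
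$s\gets A$ targeting the output gate then tests the value of the circuit. In
contrast, validation against a fixed non-recursive shapes graph is in NL, since it is
a fixed first-order condition on regular reachability relations and NL is closed
under complement~\cite{immerman}.

\section{Conclusion and Outlook}

For an acyclic \elm{} TBox, reasoning is a finite sequence of assignments to names,
and non-recursive SHACL can absorb each assignment by substitution. This proves the
rewriting theorem of~\cite{source}. The proof uses little about the left side of a
concept inclusion: only that it is a monotone shape expression, free of shape names,
whose names are smaller than the name on the right. It therefore applies unchanged to
acyclic TBoxes whose concepts use inverse roles, an extension that~\cite{source}
leaves for future work, and also disjunction or ${\geq_n}E.C$. How large the nested
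path expressions become on real ontologies remains to be measured.

\begin{thebibliography}{99}

\bibitem{change}
Ahmetaj, S., Calvanese, D., Ortiz, M., \v{S}imkus, M.: Managing change in
graph-structured data using description logics. arXiv:1404.4274 (2014)

\bibitem{updates}
Ahmetaj, S., et al.: SHACL validation under graph updates (extended paper).
arXiv:2508.00137 (2025)

\bibitem{ecai}
Ahmetaj, S., Ortiz, M., Oudshoorn, A., \v{S}imkus, M.: Reconciling SHACL and
ontologies: semantics and validation via rewriting. In: ECAI 2023, pp. 27--35. IOS
Press (2023)

\bibitem{bogaerts}
Bogaerts, B., Jakubowski, M., Van den Bussche, J.: Expressiveness of SHACL features
and extensions for full equality and disjointness tests. Logical Methods in Computer
Science \textbf{20}(1) (2024)

\bibitem{goldschlager}
Goldschlager, L.M.: The monotone and planar circuit value problems are log space
complete for P. SIGACT News \textbf{9}(2), 25--29 (1977)

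\bibitem{hoare}
Hoare, C.A.R.: An axiomatic basis for computer programming. Communications of the ACM
\textbf{12}(10), 576--580 (1969)

\bibitem{riq}
Horrocks, I., Sattler, U.: Decidability of $\mathcal{SHIQ}$ with complex role
inclusion axioms. In: IJCAI 2003. Morgan Kaufmann (2003)

\bibitem{immerman}
Immerman, N.: Nondeterministic space is closed under complementation. SIAM Journal on
Computing \textbf{17}(5), 935--938 (1988)

\bibitem{shacl}
Knublauch, H., Kontokostas, D. (eds.): Shapes Constraint Language (SHACL). W3C
Recommendation (2017)

\bibitem{source}
Oudshoorn, A., Gorczyca, P., Arndt, D.: Rewrite once, validate anywhere: producing
OWL-aware SHACL constraints (extended version). arXiv:2608.14104 (2026)

\bibitem{horn}
Oudshoorn, A., Ortiz, M., \v{S}imkus, M.: SHACL validation in the presence of
ontologies: semantics and rewriting techniques. arXiv:2507.12286 (2025)

\bibitem{savkovic}
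Savkovi\'c, O., Kharlamov, E., Lamparter, S.: Validation of SHACL constraints over KGs
with OWL~2~QL ontologies via rewriting. In: ESWC 2019. Springer (2019)

\end{thebibliography}
\end{document}
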